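\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathcal{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ET}{\mathcal{E}\mbox{-}\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cP}{\mathrm{P}}
\newcommand{\FP}{\mathrm{FP}}
\newcommand{\TFNP}{\mathrm{TFNP}}
\newcommand{\lead}{\mathrm{lead}}

\title{Exactly When Collapsing Electoral Control Types\\ Must Be Search-Equivalent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}\sloppy
\maketitle

\begin{abstract}
Two electoral control types collapse under an election system if they have the same yes-instances. Carleton et al.~\cite{svs} proved that the seven pairs that collapse under all election systems, and some further pairs that collapse under particular systems, are search-equivalent: given an oracle for the winner problem, a successful attack of either type can be converted in polynomial time into a successful attack of the other. We determine, for every pair of standard control types and in each direction, whether collapse forces this to happen.

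Of the 150 pairs that can collapse, exactly 25 are search-equivalent under every election system that makes them collapse. They are the seven universal pairs and all 18 pairs that add or delete candidates or voters. For exactly 12 more pairs, collapse forces the search complexities to be polynomially related, although conversion of solutions can fail. For each of the other 113 pairs there is a system under which the pair collapses and, given the winner oracle, just one of the two search problems is solvable in polynomial time. The classification is unconditional. Our counterexamples are artificial systems that use candidate names and empty winner sets, as the standard model permits. They can be taken to have polynomial-time winner problems if and only if some total NP search problem is not solvable in polynomial time.
\end{abstract}

\section{Introduction}

An attacker who can alter the structure of an election usually has exponentially many alterations to choose from, and a central question of computational social choice is when a successful one can be found quickly. In the control attacks introduced by Bartholdi, Tovey, and Trick~\cite{btt}, the attacker adds, deletes, or partitions candidates or voters. Varying the goal and the treatment of ties gives 44 standard control types.

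These types are not always different problems. Hemaspaandra, Hemaspaandra, and Menton~\cite{hhm} found seven pairs that \emph{collapse}, that is, have the same yes-instances, under every election system. Carleton et al.~\cite{sct} found further collapses under veto and approval, and Chavrimootoo et al.~\cite{axiom} recently found 64 more under other systems.

A collapse says that an attack of one type exists exactly when an attack of the other does. It does not say how to get one from the other. In a second paper, Carleton et al.~\cite{svs} went through the collapses of~\cite{hhm,sct} and showed that, given an oracle for the winner problem, solutions can be converted in both directions in polynomial time. Their theorem concerns a list of known collapses. Does the same hold for \emph{every} collapse, under every election system?

There are reasons to expect either answer. Two witness schemes for one set can differ greatly in difficulty~\cite{bd,ffnr}. On the other hand, a collapse is a strong hypothesis, since it holds on all the subelections of an input as well as on the input itself. An algorithm might exploit that, and a counterexample has to respect it.

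This paper shows that both things happen, and finds the exact boundary (Theorem~\ref{t:main} and Corollary~\ref{c:pairs}). There are 150 pairs that can collapse.
\begin{itemize}
\item Exactly 25 of them are search-equivalent whenever they collapse. Besides the seven pairs covered for all systems in~\cite{svs}, these are the 18 pairs of nonpartition types. For example, if deleting candidates and deleting voters collapse under a system, then any successful deletion of candidates can be converted into a successful deletion of voters, with no knowledge of why the collapse holds.
\item For exactly 12 more, the two search problems are polynomially related whenever the pair collapses, but a solution to one need not help in solving the other on the same instance.
\item For each of the remaining 113, some system makes the pair collapse while one search problem is easy and the other is not.
\end{itemize}
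These statements allow access to the winner oracle and need no complexity assumption. If attention is restricted to systems with polynomial-time winner problems, then the same classification holds if $\TFNP\not\subseteq\FP$ (for instance, if factoring is hard), and otherwise every collapsing pair is search-equivalent.

The practical point of a collapse is that it spares us from studying one problem twice. The classification tells us when this saving automatically extends to finding attacks. For the 25 pairs, no collapse found in the future will need a separate search analysis. For all other pairs, some property of the particular system must be used, as is done for veto and approval in~\cite{svs}. The systems that we build to show this are artificial, and we do not claim that a commonly used rule behaves as they do.

\section{Preliminaries}

We use the model of~\cite{sct,svs}.

\subsection{Elections and Election Systems}

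An election $(C,V)$ has a finite set $C$ of named candidates and a finite multiset $V$ of votes, listed one by one. Either may be empty. An election system $\E$ assigns to each election a possibly empty set $\E(C,V)\subseteq C$ of winners. For $D\subseteq C$, the election $(D,V)$ has its votes restricted to $D$. The winner problem is $W_\E=\{(C,V,c)\mid c\in\E(C,V)\}$. A system is \emph{weakly resolute} if no election has more than one winner.

Our positive results hold for any type of vote. Our counterexamples use linear orders. We write $D+a$ and $D-a$ for $D\cup\{a\}$ and $D-\{a\}$, and we write $\E(D)$ when $\E$ ignores the votes.

\subsection{Control Types and Collapses}

Each instance names a focus candidate. In the nonunique-winner model (NUW), constructive control (CC) seeks to make the focus a winner and destructive control (DC) seeks to prevent that. The unique-winner model (UW) has ``the only winner'' in place of ``a winner.''

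The 20 \emph{nonpartition types} combine these four goals with five actions: adding at most $k$ candidates from a given pool, adding any number of candidates from a pool, adding at most $k$ votes from a pool, deleting at most $k$ candidates other than the focus, and deleting at most $k$ votes. The limit $k\geq0$ is part of the instance.

The 24 \emph{partition types} combine the four goals with three actions and two tie rules. An instance is a triple $(C,V,c)$. Under ties-promote (TP) all winners of a first-round election survive. Under ties-eliminate (TE) only a unique winner survives. The actions are as follows, and parts may be empty.
\begin{description}
\item[PV.] Partition $V$ into $(V_1,V_2)$. The finalists are the survivors of $(C,V_1)$ and of $(C,V_2)$.
\item[RPC.] Partition $C$ into $(C_1,C_2)$. The finalists are the survivors of $(C_1,V)$ and of $(C_2,V)$.
\item[PC.] Partition $C$ into $(C_1,C_2)$. The finalists are the survivors of $(C_1,V)$ and all of $C_2$.
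\end{description}
The finalists then compete in a final election with votes $V$. The \emph{run} of a partition is the list of elections held, and its \emph{outcome} is the winner set of the final. The goal refers to the outcome. We call the PV types \emph{voter types} and the PC and RPC types \emph{candidate types}. The eight destructive candidate types fall into three groups:
\begin{align*}
\cN&=\{\text{DC-PC-TP-NUW},\ \text{DC-RPC-TP-NUW}\},\\
\cM&=\{\text{DC-PC-TP-UW},\ \text{DC-RPC-TP-UW}\},\\
\cU&=\text{the four destructive candidate types with rule TE}.
\end{align*}

For a type $\T$, let $\ET$ be its set of yes-instances under $\E$. Two types are \emph{compatible} if they have the same input fields. Each of the three adding actions gives a group of four compatible types, the eight deleting types form a group, and so do the 24 partition types. Compatible types $\T$ and $\T'$ \emph{collapse under} $\E$ if $\ET=\ET'$. The seven universal collapses of~\cite{hhm} are the pair within $\cN$ and the six pairs within $\cU$.

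A constructive and a destructive type never collapse~\cite[Theorem~1]{axiom}: consider one candidate, no votes, and nothing to add or delete. This leaves
$2\bigl(3+\binom42+\binom{12}2\bigr)=150$
pairs, of which 18 are nonpartition pairs. All 150 collapse under the system in which nobody ever wins. An \emph{arrow} $\T\to\T'$ is one of these pairs together with a direction, so there are 300 arrows.

\subsection{Search Problems and Their Interreductions and Complexity}

A \emph{$\T$-solution} of an instance is an action of type $\T$ that achieves the goal. A \emph{solver} for $\ET$ is a function that returns a solution on each yes-instance and $\perp$ on every other input. $\FP^A$ is the class of functions computable in polynomial time with oracle $A$.

\begin{definition}
Let $\T$ and $\T'$ collapse under $\E$.
\begin{enumerate}
\item \emph{Solutions transfer} along $\T\to\T'$ if some function in $\FP^{W_\E}$, given any instance $I$ and any $\T$-solution of $I$, returns a $\T'$-solution of $I$. The types are \emph{search-equivalent} if solutions transfer in both directions.
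\item \emph{Complexity transfers} along $\T\to\T'$ if some polynomial-time machine, given as oracles $W_\E$ and any solver for $\ET$, computes a solver for $\ET'$. The types are \emph{polynomially related} if complexity transfers in both directions.
\end{enumerate}
\end{definition}

The first notion is the reduction $\ET'\leq_{\rm search}^{p,\E}\ET$ of~\cite{svs}. It implies the second.

$\TFNP$~\cite{mp} is the class of search problems given by a polynomial-time relation under which every input has a witness and all witnesses have polynomially bounded length. We write $\TFNP\subseteq\FP$ if for every such problem some witness can always be found in polynomial time.

\section{Related Work}

The closest paper is that of Carleton et al.~\cite{svs}, from which we take the notion of search-equivalence. The proof of Proposition~\ref{p:partition} is their argument, applied also to pairs that need not always collapse.

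Hemaspaandra, Hemaspaandra, and Menton~\cite{hhm} compared search with decision for one control type at a time. They showed that search reduces to decision for adding, for deleting, and for the destructive candidate types in the NUW model. Proposition~\ref{p:self} is a consequence of that work. For the other partition types in that model they separated search from decision, assuming $\cP\neq\mathrm{NP}\cap\mathrm{coNP}$, by encoding a Borodin--Demers search problem~\cite{bd} into elections. We borrow their idea of making a successful partition spell out a witness. Our additional task is to keep a second control type easy while making it agree with the first on every instance.

Decision collapses are studied in~\cite{hhm,sct,axiom}. In particular, Chavrimootoo et al.~\cite[Theorem~3]{axiom} show that the UW and NUW versions of a nonpartition type collapse exactly for weakly resolute systems. The easy case of Theorem~\ref{t:nonpartition}, in which the two types have the same action, also follows from their result. Destructive control and the two tie rules are due to Hemaspaandra, Hemaspaandra, and Rothe~\cite{hhr}.

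Fenner, Fortnow, Naik, and Rogers~\cite{ffnr} studied many equivalent forms of $\TFNP\subseteq\FP$, including the ability to convert between the witnesses of NP machines for the same set. The diagonalization in Lemma~\ref{l:puzzle} is that of Baker, Gill, and Solovay~\cite{bgs}.

\section{Results}

We first state the classification. We then prove its positive parts, construct the counterexamples, and put the pieces together.

\begin{definition}\label{d:classes}
An arrow $\T\to\T'$ is in \emph{class A} if one of the following holds.
\begin{enumerate}
\item[(i)] Both types are nonpartition types.
\item[(ii)] They are partition types that differ only in the winner model, and the arrow goes from UW to NUW if they are constructive and from NUW to UW if they are destructive.
\item[(iii)] Both are destructive candidate types, and $\T\in\cN$ or $\T'\in\cU$.
\end{enumerate}
It is in \emph{class B} if it is not in class A and $\T'\in\cN\cup\cU$. All other arrows are in \emph{class C}.
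\end{definition}

The classes have 78, 36, and 186 arrows, respectively (see Table~\ref{tab:summary}).

\begin{theorem}\label{t:main}
Let $\T\to\T'$ be an arrow.
\begin{enumerate}
\item If it is in class A, then solutions transfer along it under every election system under which the types collapse.
\item If it is in class B, then complexity transfers along it under every election system under which the types collapse. However, there is a system with a decidable winner problem under which they collapse and solutions do not transfer.
\item If it is in class C, then there is a system $\E$ with a decidable winner problem under which the types collapse, $\ET$ has a solver in $\FP^{W_\E}$, and $\ET'$ does not. So neither complexity nor solutions transfer.
\item For each arrow in class B or C, a counterexample as in part 2 or 3, respectively, exists with winner problem in $\cP$ if and only if $\TFNP\not\subseteq\FP$.
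\end{enumerate}
\end{theorem}

\subsection{Search Equivalences}

\begin{theorem}\label{t:nonpartition}
Under every election system, any two nonpartition types that collapse are search-equivalent.
\end{theorem}
\begin{proof}
Let $\T$ and $\T'$ collapse. An instance with an empty pool or with limit 0 is a yes-instance exactly if its election already meets the goal. So the goals of $\T$ and $\T'$ agree for every election and every focus. If the types have the same action, then they have the same solutions.

Otherwise one type deletes candidates and the other deletes votes. Call the objects that a type may delete its \emph{items}. Suppose that deleting the $\T$-items $a_1,\dots,a_j$, where $j\leq k$, solves the given instance. We exchange them one at a time. For $i=0,\dots,j$ we construct a collection $Z_i$ of at most $i$ $\T'$-items such that deleting both $Z_i$ and $a_{i+1},\dots,a_j$ meets the goal.

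Take $Z_0=\emptyset$. Given $Z_i$ with $i<j$, consider the election obtained by deleting $Z_i$ and $a_{i+2},\dots,a_j$. With the same focus and limit 1, it is a yes-instance of $\T$, since we can delete $a_{i+1}$. By the collapse it is a yes-instance of $\T'$. Using $W_\E$, try deleting nothing and try deleting each single remaining $\T'$-item. One of these trials succeeds, and adding its item (if any) to $Z_i$ gives $Z_{i+1}$.

The process takes polynomial time, and $Z_j$ is a $\T'$-solution of the original instance.
\end{proof}

Deleting candidates and deleting voters do not collapse under rules that satisfy the majority criterion~\cite[Theorems~5 and~6]{axiom}, but they can collapse to an NP-complete set. For an example, use approval ballots and fix a name $p$. Read every other name as a finite set, and say that two such candidates conflict if their sets meet. Ignoring approvals of $p$, call $V$ simple if each vote approves at most one candidate and each candidate is approved at most once. Let $p$ win unless $V$ is simple and two approved candidates conflict, and let nobody else ever win. Deletions preserve simplicity, and on simple profiles deleting an approved candidate has the same effect as deleting the vote that approves it. So the two constructive problems are equal, and they encode Vertex Cover.

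For an instance $(C,V,c)$ and a set $D$ with $c\in D\subseteq C$, call $D$ \emph{$\cN$-bad} if $c\notin\E(D,V)$, and \emph{$\cU$-bad} if $\E(D,V)\neq\{c\}$.

\begin{proposition}[by the argument of \cite{svs}]\label{p:partition}
Solutions transfer along each class A arrow between partition types, under every system under which the types collapse.
\end{proposition}
\begin{proof}
In case (ii) of Definition~\ref{d:classes}, return the given partition. Consider case (iii). The run of a solution of any destructive candidate type contains an election on a $\cU$-bad set, since otherwise the focus would reach the final and win it alone. Similarly, the run of a solution of a type in $\cN$ contains an election on an $\cN$-bad set. We can find such a set $D$ using $W_\E$. The partition $(D,C-D)$ eliminates the focus in the first round under TE if $D$ is $\cU$-bad, and under either tie rule if $D$ is $\cN$-bad.
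\end{proof}

\begin{proposition}[by the self-reduction of \cite{hhm}]\label{p:self}
If $\T'\in\cN\cup\cU$, then complexity transfers along $\T\to\T'$ under every system under which the types collapse.
\end{proposition}
\begin{proof}
By the previous proof, $(C,V,c)\in\ET'$ exactly if $C$ contains a bad set of the appropriate kind. A solver for $\ET$ decides this, by the collapse. On a yes-instance, go through the candidates other than $c$, and discard each one whose removal leaves a yes-instance. The remaining set $D$ contains a bad set and no proper subset of it does. So $D$ is bad, and $(D,C-D)$ is a $\T'$-solution.
\end{proof}

\subsection{Search Separations}\label{s:sep}

A \emph{puzzle} is a relation $R$ on binary strings, with a polynomial $\ell\geq3$, such that every $x$ has a \emph{witness} $y$ with $(x,y)\in R$ and all witnesses of $x$ have length $\ell(|x|)$. The puzzle is \emph{hard} if no function in $\FP^R$ finds a witness for every $x$. By padding witnesses, every $\TFNP$ problem is equivalent to a puzzle in $\cP$.

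\begin{lemma}\label{l:puzzle}
There is a decidable hard puzzle. There is a hard puzzle in $\cP$ if and only if $\TFNP\not\subseteq\FP$.
\end{lemma}
\begin{proof}
The second claim follows from the remark on padding. For the first, let $\ell(n)=n+3$ and enumerate the oracle machines $M_i$ with polynomial clocks $t_i$. Let $n_i$ be the least integer that exceeds $n_j$ and $t_j(n_j)$ for all $j<i$ and satisfies $2^{n_i}>t_i(n_i)+1$. Each $x$ that is not of the form $0^{n_i}$ has the sole witness $0^{\ell(|x|)}$. At stage $i$, run $M_i$ on $0^{n_i}$. Answer no to each query $(0^{n_i},y)$, and answer the other queries as already determined. Let the sole witness of $0^{n_i}$ be the least string of length $\ell(n_i)$ that was neither asked about nor output. The simulated answers are then correct, and $M_i$ fails.
\end{proof}

Fix any puzzle $R$ for the rest of this subsection.

\begin{definition}\label{d:trap}
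A system $\E$ is a \emph{trap} for $\T\to\T'$ if (a) and (b) below hold, and a \emph{strong trap} if all four conditions hold.
\begin{enumerate}
\item[(a)] $W_\E\in\cP^R$ and $\ET=\ET'$.
\item[(b)] From $x$ one can compute in polynomial time an instance $I_x$ and a $\T$-solution of it. From $x$ and any $\T'$-solution of $I_x$ one can compute a witness of $x$ in polynomial time with oracle $R$.
\item[(c)] $\ET$ has a solver in $\FP^{W_\E}$.
\item[(d)] A solver for $\ET'$ can be computed in polynomial time from $W_\E$ and any function that finds witnesses for $R$.
\end{enumerate}
\end{definition}

We will build a trap for each arrow of class B and a strong trap for each arrow of class C. The constructions share the following conventions.

\paragraph{Blocks and keys.}
For a string $x$, let $h=\ell(|x|)+2\geq5$. The \emph{block} of $x$ is a set
$B=\{b_{i,j}\mid 1\leq i\leq h,\ j\in\{0,1\}\}$
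of $2h$ candidates, where the name of $b_{i,j}$ encodes $(x,i,j)$. Different blocks are disjoint. For $w\in\{0,1\}^h$ let $B[w]=\{b_{i,w_i}\mid 1\leq i\leq h\}$. The \emph{keys} of $B$ are the sets $B[01y]$ and $B-B[01y]$, where $y$ is a witness of $x$. Thus every block has a key, each key has $h$ elements and reveals a witness, and the complement of a key is a key. The sets $B^0=B[0^h]$ and $B^1=B[1^h]$ partition $B$ and are not keys.

A clause in the definition of a system that mentions $B$ or $K$ applies to every block $B$ and every key $K$ of it. The letters $p,q,r,s,z$ denote distinct candidates outside all blocks. They have fixed names, unless we call them \emph{private}, in which case each $x$ has its own copies, whose names encode $x$. Let
\[
\lead(D)=\begin{cases}\{q\}&\text{if }q\in D,\\ D\cap\{p\}&\text{otherwise.}\end{cases}
\]

\paragraph{Labels.}
In an election whose candidates include $B$, the \emph{label} of a vote is its highest-ranked member of $B$, and $\lambda(V)$ is the multiset of labels of $V$. Removing candidates outside $B$ does not change labels. For $X\subseteq B$, the equation $\lambda(V)=X$ means that $V$ consists of exactly one vote with each label in $X$. If $\lambda(V)=B$, then the \emph{public split} of $V$ is the partition with labels $(B^0,B^1)$, and a \emph{key split} is one with labels $(K,B-K)$. The \emph{unit split} of a nonempty $V$ puts its first vote in one part and the rest in the other.

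\paragraph{How the conditions are checked.}
It will be evident that $W_\E\in\cP^R$. For the second half of (b), we show that the run of every $\T'$-solution of $I_x$ displays a key, in the candidates or the labels of one of its elections. In proving the collapse we name solutions for all yes-instances. Each named solution is either \emph{public}, meaning that it is on a list of constantly many partitions computable in polynomial time from the instance, or is built from an arbitrary key of the instance's only block. Every yes-instance will have a public $\T$-solution. Conditions (c) and (d) then follow by testing the named partitions with $W_\E$. When a system ignores votes we omit them, and $I_x$ may be given any one vote.

\begin{lemma}\label{l:vv}
Every class C arrow between two voter types has a strong trap.
\end{lemma}
\begin{proof}
Let $p,q,r$ be private and let $C=B+p+q+r$. Each row below specifies sets $X_0,X_1$ and a function $g$ on the subsets of $\{p,q,r\}$, which equals $\lead$ apart from the exception shown.
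\begin{center}
\begin{tabular}{cccccc}
Row&Tie rules considered&$X_0$&$X_1$&Exception&Outcome of public split\\\hline
1&TE, TP&$\{p\}$&$\{q,r\}$&none&TE: $\{p\}$, TP: $\{q\}$\\
2&TE, TP&$\{q\}$&$\{p,r\}$&$g(\{p,q,r\})=\{p\}$&TE: $\{q\}$, TP: $\{p\}$\\
3&TE&$\{q\}$&$\{p\}$&$g(\{p,q\})=\{p,q\}$&$\{p,q\}$\\
4&TP&$\{q\}$&$\{p,r\}$&$g(\{p,q,r\})=\{p,q\}$&$\{p,q\}$
\end{tabular}
\end{center}
For a given row, define
\[
\E(C,V)=\begin{cases}
\emptyset&\text{if }V=\emptyset,\\
X_j&\text{if }\lambda(V)=B^j,\\
\{p\}&\text{if $\lambda(V)$ is a key, or if $\|V\|=2h$ and $\lambda(V)\neq B$},\\
\{q\}&\text{otherwise.}
\end{cases}
\]
Let $\E(D,V)=g(D)$ if $D\subseteq\{p,q,r\}$ and $\|V\|=2h$. No other election has a winner.

We show that the constructive types considered in a row collapse, as do the destructive ones. Every outcome on an election $(D,V)$ is empty unless, for some $x$, we have $\|V\|=2h$ and either $D\subseteq\{p,q,r\}$ or $D=C$.

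Suppose $D\subseteq\{p,q,r\}$ and $\|V\|=2h$. Only a partition with an empty part can produce finalists. In rows 1 and 2 there are no ties. In row 3 there is at most one finalist. In row 4 the finalists lie in $\{p,q\}$. So in every row the outcome has at most one member and is the same for the tie rules considered. The types in question thus have the same solutions.

Suppose $D=C$ and $\|V\|=2h$. Every outcome lies in $\{p,q\}$. The unit split has outcome $\{q\}$. The outcome $\{p\}$ is obtained from $(V,\emptyset)$ if $\lambda(V)\neq B$, and from a key split if $\lambda(V)=B$. So constructive control is possible exactly for $p$ and $q$, and destructive control is always possible. This proves the collapses.

Let $I_x$ have candidates $C$ and votes with $\lambda(V)=B$. Its focus is $p$ in the constructive case and $q$ in the destructive case. Instances of this form are the only ones for which we used a key. In a partition other than a key split or the public split (in either order), every nonempty part is won by $q$ alone, and the outcome is $\{q\}$. So we have a strong trap whenever the public split solves $\T$ and does not solve $\T'$. By the last column, row 1 covers all arrows from TE to TP and row 2 covers all arrows from TP to TE. For a fixed tie rule, rows 3 and 4 cover the constructive arrow from NUW to UW and the destructive arrow from UW to NUW.
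\end{proof}

\begin{lemma}\label{l:cv}
\begin{enumerate}
\item Every arrow from a candidate type to a voter type has a strong trap.
\item Every arrow from a destructive voter type to a candidate type has a trap.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $L$ be a set of elections, each of which has at least two votes and has $q$ and a whole block among its candidates. Define a weakly resolute system by
\[
\E(C,V)=\begin{cases}\emptyset&\text{if }V=\emptyset,\\ C\cap\{p\}&\text{if }(C,V)\in L,\\ \lead(C)&\text{otherwise.}\end{cases}
\]
We will choose $L$ so that the following are equivalent for every election $(C,V)$.
\begin{enumerate}
\item[($\alpha$)] $(D,V)\in L$ for some $D\subseteq C$.
\item[($\beta$)] $(C,V)\in L$, or $V$ has a partition $(V_1,V_2)$ with $(C,V_1),(C,V_2)\in L$.
\end{enumerate}
This makes all twelve constructive partition types collapse, and all twelve destructive ones. Indeed, if $V=\emptyset$ then all outcomes are empty, and if $V\neq\emptyset$ and $q\notin C$ then all outcomes are $C\cap\{p\}$. Suppose $V\neq\emptyset$ and $q\in C$. The partition $(C-q,\{q\})$ and the unit split have outcome $\{q\}$. A candidate partition can have another outcome only if its run contains a member of $L$, which implies ($\alpha$). Conversely, under ($\alpha$) the partition $(D,C-D)$ has outcome $C\cap\{p\}$. A voter partition has an outcome other than $\{q\}$ exactly if each of its nonempty parts gives a member of $L$, and its outcome is then $C\cap\{p\}$. Such a partition exists exactly under ($\beta$). Since only $p$ and $q$ ever win, the collapses follow.

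In both parts, put into $L$ every election that has at least two votes and contains $q$ and at least two blocks. For such candidate sets, ($\alpha$) and ($\beta$) both say that $\|V\|\geq2$. If $C$ lacks $q$ or contains no block, then both fail. It remains to treat the sets $C$ that contain $q$ and exactly one block $B$. For these, every member of $L$ will have at least $h$ votes. So when $\|V\|<2h$, condition ($\beta$) just says that $(C,V)\in L$.

\emph{Part 1.} Put $(C,V)$ into $L$ if
\begin{itemize}
\item $\lambda(V)$ is a key, or
\item $\|V\|\geq2h$, and $\lambda(V)\neq B$ or $p\notin C$.
\end{itemize}
If $\|V\|<2h$, both conditions say that $\lambda(V)$ is a key. If $\|V\|\geq2h$, then ($\alpha$) holds with $D=C-p$. Also ($\beta$) holds, by a key split if $\lambda(V)=B$ and because $(C,V)\in L$ otherwise. Whenever ($\alpha$) holds, including when there are several blocks, it holds with $D=C-p$. So the candidate types have public solutions.

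Let $I_x$ have candidates $B+p+q$, votes with $\lambda(V)=B$, and focus $p$ (constructive) or $q$ (destructive). Its election is not in $L$. A voter solution therefore has two nonempty parts that give members of $L$. Each has fewer than $2h$ votes, so the solution is a key split.

\emph{Part 2.} Give each block $B$ a copy $B'$ made of new candidates that belong to no block, and write $X'$ for the copy of $X\subseteq B$. Put $(C,V)$ into $L$ if
\begin{itemize}
\item $\lambda(V)$ is a key $K$, and $C$ contains $K'$ or $(B-K)'$, or
\item $\lambda(V)\in\{B^0,B^1\}$ and $B'\subseteq C$, or
\item $\lambda(V)=B$ and $C\cap B'$ is the copy of a key, or
\item $\|V\|\geq2h$ and $\lambda(V)\neq B$.
\end{itemize}
If $\|V\|<2h$, only the first two clauses apply. They are preserved when candidates are added, so ($\alpha$) too says that $(C,V)\in L$. Under the fourth clause both conditions hold. Finally let $\lambda(V)=B$. Then ($\alpha$) says that $C$ contains the copy of a key. If $K'\subseteq C$, the key split $(K,B-K)$ gives ($\beta$). Conversely, ($\beta$) must use one of the first three clauses, and each implies that $C$ contains the copy of a key. For the second clause this is because every block has a key.

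Let $I_x$ have candidates $B\cup B'\cup\{q\}$, votes with $\lambda(V)=B$, and focus $q$. The public split solves all destructive voter types. The run of a candidate solution contains some $(D,V)\in L$, and then $D\cap B'$ is the copy of a key.
\end{proof}

\begin{lemma}\label{l:vc}
Every arrow from a constructive voter type to a candidate type has a strong trap.
\end{lemma}
\begin{proof}
Define a weakly resolute system according to the number $n$ of votes in the election $(D,V)$.
\begin{itemize}
\item If $n=0$, nobody wins.
\item If $n\notin\{0,4\}$, the winner set is $\{p\}$ when $p\in D$, $\|D\|\geq4$, and $n\geq2$. Otherwise it is $\lead(D)$.
\item If $n=4$, then $q$ wins when $q\in D$ and $\|D\|\leq2$, and when $D=B+q$. Candidate $p$ wins when $D=\{p\}$ and when $D=K+p$. Otherwise nobody wins.
\end{itemize}
Consider an instance with candidates $C$ and $n\geq1$ votes. Only the foci $q$ and $p$ can succeed. Focus $q$ succeeds by $(C-q,\{q\})$ and by the unit split. If $q\notin C$, focus $p$ succeeds by $(C-p,\{p\})$ and by the unit split. So let the focus be $p$ and let $q\in C$.

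Suppose $n=1$ or $\|C\|\leq3$. In no run does $p$ win an election that includes $q$, so the voter types fail. Also $q$ wins every election $(D,V)$ with $q\in D\subseteq C$, except possibly $(C,V)$, which then has no winner. So the candidate types fail too.

Suppose $n\geq2$ and $\|C\|\geq4$. If $n\neq4$, then $(C,\emptyset)$ and $(V,\emptyset)$ succeed. If $n=4$, any split into two pairs of votes succeeds. So does $(C-p,\{p\})$, unless $C=B+p+q$, in which case $((B-K)+q,\,K+p)$ succeeds. Thus all constructive partition types collapse, and the voter types have public solutions.

Let $I_x$ have candidates $C=B+p+q$, four votes, and focus $p$. If a successful candidate run contains no set $K+p$, then $\{p\}$ is the only set in it that $p$ wins. As nobody wins $C$, the partition must separate $\{p\}$ from $B+q$. But then $q$ is a finalist, so the final is not $\{p\}$, a contradiction.
\end{proof}

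\begin{lemma}\label{l:cc}
Every class C arrow between constructive candidate types, other than the arrow from \textup{CC-RPC-TE-NUW} to \textup{CC-RPC-TE-UW}, has a strong trap.
\end{lemma}
\begin{proof}
Our systems ignore the votes. Order all names by length and then lexicographically, and let $p<r<s$ be the three least names. By default, a nonempty set of at most three candidates is won by its greatest member, and a larger set has no winner. Put
\[
C=B+p+r+s,\qquad A=B^0+r+s,\qquad A'=B^1+p,\qquad m=\max B.
\]
Each row below defines a system by listing its \emph{exceptional} sets and their winner sets. Let $f=r$ in row 2 and $f=p$ in the other rows. In every row the sets $H=K+p+r+s$ are also exceptional, with $\E(H)=\{f\}$. The instance $I_x$ has candidates $C$ and focus $f$.
\begin{center}\small
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{clll}
Row&Arrows covered&Exceptional sets and winners&Solution of $I_x$\\\hline
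1&PC $\to$ RPC&$C-p\mapsto\{r\}$, \ $C-r\mapsto\{p\}$&$(\{r,s\},\,C-r-s)$\\\hline
2&RPC $\to$ PC&$C-r\mapsto\{s\}$, \ $C-p-r\mapsto\{s\}$,&$(A,A')$\\
&&$A\mapsto\{r\}$, \ $A'\mapsto\{p\}$&\\\hline
3&TE $\to$ TP, same action&$C-p\mapsto\{r,s\}$&$(C-p,\{p\})$\\\hline
4&RPC-TP $\to$ RPC-TE&$C-p\mapsto\{r\}$, \ $C-r\mapsto\{p\}$,&$(C,\emptyset)$\\
&&$C\mapsto C-r$&\\\hline
5&PC-TP $\to$ PC-TE&$C-p\mapsto\{r\}$, \ $C-m\mapsto\{p\}$,&$(C-p-r,\{p,r\})$\\
&&$C-m-r\mapsto\{p\}$,&\\
&&$C-p-r\mapsto C-p-r-m$&\\\hline
6&NUW $\to$ UW within PC-TE,&$C-p\mapsto\{r\}$, \ $C\mapsto C$&$(\emptyset,C)$\\
&PC-TP, or RPC-TP&&\\\hline
\end{tabular}
\end{center}
The rows cover $16+16+8+4+4+3=51$ arrows, as required. Under the source types, the listed partitions lead to the finals $C-r$, $\{p,r\}$, $\{p\}$, $C-r$, $C-m$, and $C$, respectively. So they are solutions.

\emph{Collapse.} We show that all eight constructive candidate types collapse in every row. Call $(D_1,D_2)$ a \emph{walkover} for $c$ if $\E(D_1)=\emptyset$ and $\E(D_2)=\{c\}$. A walkover has outcome $\{c\}$ under both actions and both tie rules. Every exceptional set has at least five members and meets $\{p,r,s\}$. In particular, $(B-K,H)$ is a walkover that solves $I_x$.

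Take any other instance, with candidates $D$ and focus $c$. If $\|D\|\leq4$, every outcome is $\{\max D\}$ or $\emptyset$, and $(D-\max D,\{\max D\})$ has outcome $\{\max D\}$. So the types agree. If $\|D\|\geq5$, let $X=D-c$. The partition $(X,\{c\})$ has outcome $\{c\}$ if $X$ is not exceptional, and also if $\E(X)$ consists of at most two candidates, all less than $c$. Inspection of the table leaves only these cases.
\begin{itemize}
\item Row 2, $X=C-p-r$, $c\in\{p,r\}$. If $c=p$, then $(A-r,A')$ is a walkover. If $c=r$, then $(A'-p,A)$ is a walkover.
\item Row 2, $X=A$, $c=p$. The only subset of $A+p$ that $p$ wins is $\{p\}$. A successful partition would have to separate $\{p\}$ from $A$ and leave $p$ the only finalist, but $r$ wins $A$. All eight types fail.
\item Rows 4 and 6, $X=C$. The partition $(C-p,\{p,c\})$ leads to the final $\{p,r,c\}$ or $\{r,c\}$, which $c$ wins.
\item Row 5, $X=C-p-r$. If $c=r$, then $(\emptyset,C-p)$ is a walkover. If $c\notin C$, then $(B,\{s,c\})$ is a walkover. If $c=p$, then $(X,\{p\})$ leads to the final $\{p\}$ under TE and $C-m-r$ under TP, and $p$ alone wins both.
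\end{itemize}
So the types collapse, and keys are needed only for the instances $I_x$.

\emph{Hardness.} Consider a run of a target type on $I_x$ that contains no set $H$. We show that it fails. In what follows we disregard the sets $H$.

In rows 1 and 4 the action is RPC, and $p$ survives only from the part $\{p\}$ or the part $C-r$. The other part is then $C-p$ or $\{r\}$. It is won by $r$, who beats $p$ in the final.

In rows 3 and 6, success requires the final to be $\{p\}$. Under PC this forces $C_2\subseteq\{p\}$. Under RPC it forces the part containing $p$ to be $\{p\}$ or $C$. So $C-p$ or $C$ is a first-round set. The former promotes $r$ (in row 3 the target rule is TP). The latter promotes everyone or no one. In neither case is the final $\{p\}$.

In rows 2 and 5 the action is PC and there is at most one survivor. So if the final is $F$, then either $C_1=C-F$ and has no survivor, or $C_1=(C-F)+e$ and its survivor is $e\in F$.

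In row 2, success requires $F\in\{\{r\},\{p,r\},A\}$. Then $C-F$ is $C-r$, $C-p-r$, or $A'$, and each has a survivor. The sets $(C-F)+e$ are $C$, $C-p$, and $A'+e$, which have no winner, and $C-r$, which arises for $e=p$ but is won by $s$.

In row 5, success requires $F\in\{\{p\},\,C-m,\,C-m-r\}$. The first is impossible because $C-p$ has a survivor and $C$ has none. For the other two, $C_1$ contains $m$ and has at most three members. So its survivor is $m$, which is not in $F$.
\end{proof}

The omitted arrow needs a tie in a two-candidate final, and we treat it separately.

\begin{lemma}\label{l:last}
The arrow from \textup{CC-RPC-TE-NUW} to \textup{CC-RPC-TE-UW} has a strong trap.
\end{lemma}
\begin{proof}
Let $p,r,s$ be private, let $C=B+p+r+s$, and ignore the votes. The only sets with winners are the following:
\begin{gather*}
\{p,r\}\mapsto\{p,r\},\quad \{p,s\}\mapsto\{p\},\quad \{r,s\}\mapsto\{r\},\quad B+r\mapsto\{r\},\quad K+s\mapsto\{s\},\\
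K+p+r\mapsto\{p\}\ \text{ if }b_{1,0}\in K,\qquad K+p+r\mapsto\{r\}\ \text{ if }b_{1,0}\notin K.
\end{gather*}
Singletons have no winner, so a nonempty outcome needs two finalists that belong to the same $x$. They must be the unique winners of two disjoint listed sets. The only such pairs of sets are $(\{p,s\},B+r)$ and $(K+p+r,(B-K)+s)$, and these partition $C$. So all outcomes on other candidate sets are empty.

On $C$, the first partition is public and has outcome $\{p,r\}$. The second has outcome $\{p\}$ or $\{r\}$, and replacing $K$ by $B-K$ exchanges these two outcomes. Thus both types succeed exactly for the foci $p$ and $r$. Let $I_x$ be $C$ with focus $p$. Every UW solution is of the second kind and displays a key.
\end{proof}

\begin{lemma}\label{l:m}
Every class C arrow whose target is in $\cM$ has a strong trap.
\end{lemma}
\begin{proof}
The source is a destructive voter type, a type in $\cU$, or the other type in $\cM$.

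\emph{The source is a voter type or is in $\cU$.} Let a lone candidate always win. If $\|D\|\geq2$ and $\|V\|\neq2$, let $(D,V)$ have no winner. If $\|V\|=2$, let $B+p$ be won by $p$ alone, let $K+p$ have no winner, and let every other set be won by all its members.

With one candidate, all destructive types fail. With more, all the types at hand succeed, as follows. For voter types, use $(V,\emptyset)$ if $\|V\|\neq2$ and the unit split otherwise; there are no finalists. For types in $\cM\cup\cU$, the partition $(D,\emptyset)$ has outcome $\emptyset$ or $D$, unless $D=B+p$ and $\|V\|=2$. In that case its outcome is $\{p\}$, which suffices for every focus but $p$. Let $I_x$ be such an election with focus $p$. It is solved by $(K+p,B-K)$ under either tie rule, and by the public partition $(\{p,b_{1,0}\},B-b_{1,0})$ under TE. In a TP run on $I_x$ that contains no set $K+p$, the final is $\{p\}$ or $B+p$, and $p$ alone wins it.

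\emph{From} DC-PC-TP-UW \emph{to} DC-RPC-TP-UW. Ignore the votes. Let $\E(B+p)=\{p\}$, let $\E(K+p+z)=\emptyset$, and let $\E(D)=D-z$ otherwise. With focus $z$, every partition succeeds. Consider candidates $D$ and a focus $c\neq z$. If $D-z=\{c\}$, every outcome is $\{c\}$. If $D=B+p$, every outcome is $\{p\}$. If $\|D-z\|\geq2$ and $D-z$ is not of the form $B+p$, then $(D,\emptyset)$ has outcome $\emptyset$ or $D-z$, and both types succeed.

This leaves $D=B+p+z$. Under PC, the partition $(\emptyset,D)$ has outcome $B+p$ and succeeds for every focus. Under RPC, every partition without a part $K+p+z$ leads to the final $\{p\}$ or $B+p$. Its outcome is $\{p\}$, so it succeeds exactly if $c\neq p$. For $c=p$, the partition $(K+p+z,B-K)$ succeeds. So the types collapse, and we can take $I_x$ to be $B+p+z$ with focus $p$.

\emph{From} DC-RPC-TP-UW \emph{to} DC-PC-TP-UW. Ignore the votes. Put $C=B+p$, $A=B^0+p$, $A'=B^1$, $a=b_{1,0}$, and $a'=b_{1,1}$. Let $p$ alone win each of the five sets
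\[
C,\quad C-a,\quad C-a',\quad \{p,a\},\quad \{p,a'\}.
\]
Let $\E(A)=A-a$, $\E(A')=A'-a'$, and $\E(K+p)=\emptyset$. Let $\E(D)=D$ otherwise.

With one candidate both types fail. If $\|D\|\geq2$, then $(D,\emptyset)$ succeeds for both types, unless $D$ is one of the five sets and the focus is $p$. On $\{p,a\}$ and $\{p,a'\}$ every outcome is $\{p\}$. On $C-a$ use $(A',A-a)$, and on $C-a'$ use $(A,A'-a')$. Under both actions these lead to the tied final $C-a-a'$.

Let $I_x$ be $C$ with focus $p$. It is solved under RPC by $(A,A')$, which leads to that same tied final, and under PC by $(K+p,B-K)$. Consider a PC partition in which $C_1$ is not of the form $K+p$. If $C_1$ is one of the five sets, the final is, respectively, $\{p\}$, $\{p,a\}$, $\{p,a'\}$, $C-a$, or $C-a'$. If $C_1$ is $A$ or $A'$, the final is $C-a$ or $C-a'$. Otherwise the final is $C$. In all these cases $p$ alone wins.
\end{proof}

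\begin{lemma}\label{l:n}
Every arrow from a type in $\cM\cup\cU$ to a type in $\cN$ has a trap.
\end{lemma}
\begin{proof}
Ignore the votes. Let $\E(K+p)=\emptyset$, let $\E(B+p)=B+p$, and let $\E(D)=D\cap\{p\}$ otherwise. Consider a candidate set $C$. A focus $c\neq p$ is eliminated by $(\{c\},C-c)$. The focus $p$ is eliminated by taking $C_1=K+p$ if $C$ contains a key $K$. If $C$ contains $p$ but no key, then it contains no block, and every outcome is $\{p\}$. So all eight destructive candidate types collapse.

Let $I_x$ be $B+p$ with focus $p$. The partition $(B+p,\emptyset)$ has outcome $\emptyset$ under TE and $B+p$ under TP, so it solves all types in $\cM\cup\cU$. A solution of a type in $\cN$ must make $p$ lose an election in which it runs, and so its run contains a set $K+p$.
\end{proof}

\subsection{The Complete Classification}

Table~\ref{tab:summary} lists all 300 arrows and the results that settle them.

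\begin{table}[ht]
\centering\small
\begin{tabular}{clrl}
Class&Arrows of that class&Number&References\\\hline
A&nonpartition&36&Theorem~\ref{t:nonpartition}\\
A&partition&42&Proposition~\ref{p:partition}\\\hline
B&destructive voter $\to\cN\cup\cU$&24&Proposition~\ref{p:self}, Lemma~\ref{l:cv}\\
B&$\cM\cup\cU\to\cN$&12&Proposition~\ref{p:self}, Lemma~\ref{l:n}\\\hline
C&voter $\to$ voter&20&Lemma~\ref{l:vv}\\
C&candidate $\to$ voter&64&Lemma~\ref{l:cv}\\
C&constructive voter $\to$ candidate&32&Lemma~\ref{l:vc}\\
C&constructive candidate $\to$ candidate&52&Lemmas~\ref{l:cc} and~\ref{l:last}\\
C&target in $\cM$&18&Lemma~\ref{l:m}\\\hline
\end{tabular}
\caption{Collapse guarantees transfer of solutions in class A, only transfer of complexity in class B, and neither in class C.}\label{tab:summary}
\end{table}

\begin{proof}[Proof of Theorem~\ref{t:main}]
The positive claims are Theorem~\ref{t:nonpartition} and Propositions~\ref{p:partition} and~\ref{p:self}.

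For the negative claims, let $R$ be a hard puzzle and let $\E$ be the trap for the arrow given by Section~\ref{s:sep}. If solutions transferred, then from $x$ we could build $I_x$ and its $\T$-solution, obtain a $\T'$-solution, and extract a witness of $x$. Since $W_\E\in\cP^R$, this would be an $\FP^R$ computation, contrary to the hardness of $R$. For the same reason $\ET'$ has no solver in $\FP^{W_\E}$. In class C the trap is strong, so $\ET$ does have such a solver. By Lemma~\ref{l:puzzle}, we can take $R$, and hence $W_\E$, to be decidable. If $\TFNP\not\subseteq\FP$, we can take both to be in $\cP$.

Finally, suppose that $\TFNP\subseteq\FP$, that $W_\E\in\cP$, and that $\ET=\ET'$. Let the witnesses of an input $(I,S)$ be the $\T'$-solutions of $I$ if $S$ is a $\T$-solution of $I$, and let every other input have the empty string as its witness. By the collapse this is a $\TFNP$ problem. A polynomial-time algorithm for it transfers solutions, so neither kind of counterexample exists.
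\end{proof}

\begin{corollary}\label{c:pairs}
Among the 150 pairs that can collapse, the following hold.
\begin{enumerate}
\item Exactly 25 are search-equivalent under every system under which they collapse: the 18 nonpartition pairs, the pair within $\cN$, and the six pairs within $\cU$.
\item Exactly 37 are polynomially related under every system under which they collapse: those 25, and the 12 pairs with one member in $\cN$ and the other in $\cM\cup\cU$.
\item Each of the other 113 collapses under some system $\E$ for which exactly one of its members has a solver in $\FP^{W_\E}$.
\end{enumerate}
Moreover, every collapsing pair of every system with a polynomial-time winner problem is search-equivalent if and only if $\TFNP\subseteq\FP$.
\end{corollary}
\begin{proof}
The first list consists of the pairs with both arrows in class A, and the second of the pairs with neither arrow in class C. Apply Theorem~\ref{t:main}. The last statement follows from part 4 of that theorem and the last paragraph of its proof.
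\end{proof}

For class C we can also say exactly how hard one member of a collapsing pair can be when the other is easy.

\begin{corollary}\label{c:tfnp}
Fix an arrow $\T\to\T'$ of class C. Let $\E$ range over the systems such that $W_\E\in\cP$, the two types collapse, and $\ET$ has a polynomial-time solver. Up to polynomial-time Turing equivalence, the search problems of $\ET'$ are exactly the $\TFNP$ problems.
\end{corollary}
\begin{proof}
For such a system $\ET'\in\cP$. So its search problem is in $\TFNP$, with $\perp$ as the witness of each no-instance. Conversely, pad a $\TFNP$ problem to a puzzle $R\in\cP$ and take a strong trap for the arrow. Conditions (a) and (c) of Definition~\ref{d:trap} put the system in the stated range, and (b) and (d) give the two reductions.
\end{proof}

\section{Conclusion}

We have extended the search-equivalence theorem of~\cite{svs} from a list of known collapses to a classification of all pairs of standard control types. Every collapse of nonpartition types yields a conversion of solutions, given the winner oracle. Among partition types, collapse alone guarantees conversion in both directions only for the seven universal pairs. For 113 pairs, one member can be easy while the other has the complexity of any prescribed $\TFNP$ problem.

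The positive results hold for all election systems. The counterexamples depend on candidate names and on elections without winners, so further pairs may become search-equivalent if the system must be neutral and always elect someone. Determining which ones is an open problem. So is finding a commonly used rule that has a collapsing pair whose search problems differ in complexity.

\end{document}
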